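\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\var}{{\rm var}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}

\begin{document}

\title[Jump activity and indifference price expansions]{Jump activity
and the order of asymptotic expansion of exponential indifference prices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how far the small risk aversion expansion of an exponential
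indifference price can be carried when the stock jumps. Let the return of
a single stock be a L\'evy process under the minimal entropy martingale
measure, with Gaussian coefficient $\sigma$ and a non-zero L\'evy measure
$\nu$ compactly supported in $(-1,\infty)$. If $\sigma=0$, assume that
jumps of both signs occur. For each $\theta>1$ we show that the price of
every bounded claim is a polynomial in the risk aversion $\alpha$, up to
an error $O(\alpha^{\theta})$, if and only if $\sigma=0$ and
$\nu(|x|>r)=O(r^{-1-1/\theta})$. The critical jump activity for the usual
$O(\alpha^{2})$ remainder is therefore $3/2$. When $\sigma>0$, that
remainder holds for bounded claims which are H\"older continuous in the
log-price with exponent above $1/3$, and can fail for every smaller
exponent. For digital options we find an explicit term of order
$\alpha^{2}\log(1/\alpha)$, proportional to the third moment of $\nu$. We
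also give a modified formula whose error for bounded claims is
$O(\alpha^{2})$, with an absolute constant, in locally bounded It\^o
semi-martingale markets.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This article concerns the accuracy of small risk aversion approximations
to exponential indifference prices in markets with jumps. We show that in
L\'evy markets the small jumps limit the order to which such prices can be
expanded, and we identify the limit exactly.

In the dual approach to indifference valuation, the price $p(\alpha;F)$ of
a claim $F$ at risk aversion $\alpha$ is the value of a control problem
over martingale measures. The penalty is the entropy relative to the
minimal entropy martingale measure (MEMM) $\Q^{0}$. In a Brownian
filtration, and for claims obeying a Lipschitz-type condition on Wiener
space, Monoyios \cite[Theorem 5.1]{mon13} treats the control as a
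perturbation of the Brownian paths and obtains the expansion
\begin{equation}
p(\alpha;F)=\E^{\Q^{0}}[F]+\frac{\alpha}{2}\varepsilon^{2}(F)
+O(\alpha^{2}),
\label{eq:mv}
\end{equation}
where $\varepsilon^{2}(F)$ is the minimal mean square hedging error under
$\Q^{0}$. That paper closes by proposing an extension to models with
jumps. We ask when \eqref{eq:mv} remains true in such models, and how many
further terms can be added to it.

The obstruction is that a bounded claim can call for a very large stock
position over a short time. With continuous prices this is harmless. With
jumps, a position of order $1/\alpha$ takes the investor outside the range
in which exponential utility is nearly quadratic, however small $\alpha$
may be. Our approach is to isolate this effect in a single functional,
built from the Cram\'er transform of the stock returns, and to test that
functional on rapidly oscillating payoffs.

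The method of \cite{mon13} goes back to Davis \cite{davis06}. For bounded
claims, the limit $\alpha\downarrow0$ was studied by Mania and Schweizer
\cite{ms05} in continuous filtrations, and by Becherer \cite{bech06} in
filtrations with jumps. In a Brownian setting, Kramkov and Pulido
\cite{kp16} expand solutions of quadratic backward equations in power
series which converge in the space of martingales of bounded mean
oscillation (BMO). When prices jump, Kallsen and Rheinl\"ander \cite{kr11}
give conditions for \eqref{eq:mv} to hold with error $o(\alpha)$. The work
closest to ours is that of M\'enass\'e and Tankov \cite[Theorem 1]{mt15}.
For L\'evy returns with bounded jumps they obtain the error
$O(\alpha^{2})$, under Lipschitz-type bounds on the martingale
representation of a bounded claim. These bounds keep the amount invested
by the quadratic hedge bounded. We know of no earlier necessary condition
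on the jumps for an expansion of a given order.

Our first contribution (Theorem \ref{thm:uniform}) is a replacement for
\eqref{eq:mv}, valid for any number of stocks with locally bounded It\^o
semi-martingale returns. For small $\alpha\Vert F\Vert_{\infty}$ its error
is at most $C\alpha^{2}\Vert F\Vert_{\infty}^{3}$, with $C$ an absolute
constant. No regularity of the payoff is needed.

The second contribution is the main one (Theorem \ref{thm:main}). Consider
one stock whose return is a L\'evy process under $\Q^{0}$, with Gaussian
coefficient $\sigma$ and L\'evy measure $\nu\neq0$ compactly supported in
$(-1,\infty)$. Assume that $\sigma>0$ or that jumps of both signs occur.
Then, for each $\theta>1$, the prices of all bounded claims have
polynomial expansions with error $O(\alpha^{\theta})$ if and only if
\begin{equation*}
\sigma=0\quad\mbox{and}\quad\nu(|x|>r)=O(r^{-1-1/\theta})
\quad\mbox{as $r\downarrow0$}.
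\end{equation*}
When this condition fails, there is a counterexample which is a bounded
continuous function of the terminal stock price. The case $\theta=2$
characterises the markets of this class in which \eqref{eq:mv} holds for
all bounded claims.

The third contribution concerns the same markets with $\sigma>0$. Here the
error $o(\alpha)$ cannot be improved to any rate valid for all bounded
continuous payoffs, and the critical H\"older exponent for \eqref{eq:mv}
is $1/3$ (Theorem \ref{thm:holder}). If $\int x^{3}\nu(\mathrm dx)\neq0$,
then \eqref{eq:mv} fails for a digital option, and we compute the leading
term of the error (Theorem \ref{thm:digital}). Rates which depend on
payoff regularity and jump activity also occur in the different problem of
discrete hedging; see Brod\'en and Tankov \cite{bt11}.

The paper proceeds as follows. Section \ref{sec:dual} sets out the dual
problem and some BMO estimates. In Section \ref{sec:uniform} we price a
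family of claims exactly and deduce the uniform approximation. Section
\ref{sec:levy} proves the characterisation for L\'evy markets, and Section
\ref{sec:applications} contains the applications.

\section{The dual control problem with jumps}
\label{sec:dual}

We work on $(\Omega,\F_{T},\mathbb F=(\F_{t})_{0\leq t\leq T},\mathbb P)$,
under the usual conditions and with $\F_{0}$ trivial. Discounted stock
prices are $S^{i}=S^{i}_{0}\mathcal E(X^{i})$, $1\leq i\leq d$, where
$X_{0}=0$ and $\Delta X^{i}>-1$. Relative entropy is written
$I(\cdot|\cdot)$, and $\mathbf M_{f}$ is the set of equivalent local
martingale measures $\Q$ with $I(\Q|\mathbb P)<\infty$. The following is
assumed throughout.

\begin{assumption}
\label{ass:ito}
The semi-martingale $X$ is locally bounded, and
$\mathbf M_{f}\neq\emptyset$. Under the MEMM $\Q^{0}$, the continuous part
of $[X]$ is $\int\Sigma_{t}\ud t$, and the jump measure of $X$ has a
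compensator of the form $\nu_{t}(\mathrm dx)\ud t$.
\end{assumption}

Expectations, variances and compensators refer to $\Q^{0}$ unless another
measure is shown. Put $\Lambda(y):=\e^{y}-1-y$. The local cumulant
function of $X$ and its Cram\'er transform are
\begin{equation*}
\kappa_{t}(u):=\frac12u^{\top}\Sigma_{t}u
+\int\Lambda(u^{\top}x)\nu_{t}(\mathrm dx),\qquad
\kappa^{*}_{t}(y):=\sup_{u\in\R^{d}}[u^{\top}y-\kappa_{t}(u)].
\end{equation*}
By local boundedness we may take each $\nu_{t}$ to have compact support,
so $\kappa_{t}$ is finite and smooth.

Let $p(\alpha;F)$ be the seller's time-zero indifference price of a
bounded claim $F$, for the utility $-\e^{-\alpha x}$. We use the duality
of Delbaen {\em et al} \cite{6auth} in the form given in
\cite[Proposition 4.7 and Lemma 4.8]{mon13}. Every $\Q\in\mathbf M_{f}$
has $I(\Q|\Q^{0})<\infty$, and
\begin{equation*}
\alpha p(\alpha;F)=\Pi(\alpha F),\qquad
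\Pi(G):=\sup_{\Q\in\mathbf M_{f}}\left[\E^{\Q}[G]-I(\Q|\Q^{0})\right].
\end{equation*}
We also use the entropy inequality
\begin{equation}
\E^{\Q}[\xi]\leq I(\Q|\Q^{0})+\log\E[\e^{\xi}]
\label{eq:entropy}
\end{equation}
and its conditional version.

\subsection{Claims of bounded mean oscillation}

For $G\in L^{2}(\Q^{0})$, write $M_{t}=M^{G}_{t}:=\E[G|\F_{t}]-\E[G]$ and
$V=V^{G}:=[M]+\langle M\rangle$. Let $\mathcal B$ be the Banach space of
those $G$ for which
\begin{equation*}
\Vert G\Vert:=|\E[G]|+\sup_{\tau}\big\Vert
\E\big[[M]_{T}-[M]_{\tau-}\big|\F_{\tau}\big]\big\Vert_{\infty}^{1/2}
<\infty,
\end{equation*}
where $\tau$ ranges over stopping times. We have
$|\Delta M|\leq\Vert G\Vert\leq3\Vert G\Vert_{\infty}$. The following are
the John--Nirenberg and energy inequalities.

\begin{property}[{\cite[Chapters VI and VII]{dm82}}]
\label{property:bmo}
{\rm(i)} There is an absolute $\delta_{0}>0$ such that
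$\Vert G\Vert\leq\delta_{0}$ implies $\E[\e^{|G|}]\leq2$ and
$\E[\e^{|M_{T}-M_{\tau}|}|\F_{\tau}]\leq2$ for all $\tau$.

{\rm(ii)} If an adapted increasing process $V$ satisfies
$\E[V_{T}-V_{\tau-}|\F_{\tau}]\leq a$ for all $\tau$, then
$\E[(V_{T}-V_{\tau-})^{n}|\F_{\tau}]\leq n!\,a^{n}$ for all $\tau$ and $n$.
\end{property}

By (i) and \eqref{eq:entropy}, each $G\in\mathcal B$ is integrable under
every $\Q\in\mathbf M_{f}$, so $\Pi$ is defined on $\mathcal B$.

Two predictable objects, both linear in $G\in\mathcal B$, describe the
dependence of the claim on the stocks. The first is $\gamma=\gamma^{G}$,
defined by
\begin{equation*}
\mathrm d\langle M,X\rangle_{t}=\gamma_{t}\ud t.
\end{equation*}
The second is $\psi=\psi^{G}$, the predictable conditional mean of
$\Delta M$ given $\Delta X=x$ (see \cite[Section III.3c]{js03}). It
satisfies $|\psi|\leq\Vert G\Vert$. If $f$ is predictable, $f_{t}(0)=0$
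and $\sum|f_{t}(\Delta X_{t})|$ is locally integrable, then
$\sum\Delta M_{t}f_{t}(\Delta X_{t})$ has compensator
$\iint\psi_{t}f_{t}\ud\nu_{t}\ud t$. Define the convex functional
\begin{equation*}
J(G):=\E\left[\int_{0}^{T}\kappa^{*}_{t}(-\gamma^{G}_{t})\ud t\right].
\end{equation*}
Until the end of Section \ref{sec:uniform} all constants are absolute, and
``small'' means smaller than an absolute constant.

\begin{lemma}
\label{lem:basic}
Let $G,G'\in\mathcal B$.
\begin{itemize}
\item[(i)] If $A$ is adapted, $A_{0}=0$ and
$|\mathrm dA|\leq\mathrm dV^{G}$, then
$\Vert A_{T}\Vert\leq C\Vert G\Vert^{2}$.
\item[(ii)] If $\Vert G\Vert\leq1$, then
$\kappa^{*}_{t}(\gamma^{G}_{t})\ud t\leq\mathrm d\langle M^{G}\rangle_{t}$.
\item[(iii)] If $\Vert G\Vert,\Vert G'\Vert\leq\delta$ and $\delta$ is
small, then
\begin{equation*}
\big|\Pi(G)-\Pi(G')-\E[G-G']\big|+|J(G)-J(G')|
\leq C\delta\Vert G-G'\Vert.
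\end{equation*}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\Delta\langle M\rangle\leq\Vert G\Vert^{2}$, Property
\ref{property:bmo}(ii) applies to $V^{G}$ with $a=3\Vert G\Vert^{2}$. The
martingale $N_{t}:=\E[A_{T}|\F_{t}]$ satisfies $|N-A|\leq a$. Hence
$|N_{0}|\leq a$ and $|N_{T}-N_{\tau-}|\leq V_{T}-V_{\tau-}+a$. Now take
conditional second moments.

(ii) For $z\geq-1$ and $y\in\R$ we have
$zy-\Lambda(y)\leq(1+z)\log(1+z)-z\leq z^{2}$. Apply this to the jumps,
and the Kunita--Watanabe inequality to the continuous parts. For fixed
$u\in\R^{d}$, the process
\begin{equation*}
[M]+\frac12\int u^{\top}\Sigma_{t}u\ud t
+\sum\Lambda(u^{\top}\Delta X)-u^{\top}[M,X]
\end{equation*}
is then increasing. So is its compensator, which gives
$(u^{\top}\gamma_{t}-\kappa_{t}(u))\ud t\leq\mathrm d\langle M\rangle_{t}$.
Take the supremum over rational $u$.

(iii) If $0<s:=\Vert G\Vert/\delta_{0}\leq1$, then \eqref{eq:entropy} and
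Property \ref{property:bmo}(i) give
\begin{equation*}
0\leq\Pi(G)-\E[G]\leq\log\E[\e^{M_{T}}]\leq\E[\Lambda(M_{T})]
\leq s^{2}\E[\e^{|M_{T}|/s}]\leq2s^{2}.
\end{equation*}
By (ii), $0\leq J(G)\leq\Vert G\Vert^{2}$ on the unit ball. Thus the
convex functionals $\Pi-\E$ and $J$ take values in $[0,C\delta^{2}]$ on
the ball of radius $2\delta$. They are therefore $C\delta$-Lipschitz on
the ball of radius $\delta$.
\end{proof}

\section{Uniform asymptotics of the dual problem}
\label{sec:uniform}

In this section we show that the remainder in \eqref{eq:mv} is always
$O(\alpha^{2})$, provided that the gain from hedging is measured by
$\kappa^{*}$ in place of its quadratic approximation.

\begin{theorem}
\label{thm:uniform}
There are absolute constants $\delta_{1},C>0$ with the following property.
Under Assumption \ref{ass:ito}, if $\alpha>0$ and
$\alpha\Vert F\Vert_{\infty}\leq\delta_{1}$, then
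\begin{equation*}
\left|p(\alpha;F)-\E[F]-\frac{\alpha}{2}\var[F]
+\frac{1}{\alpha}\E\left[\int_{0}^{T}
\kappa^{*}_{t}(-\alpha\gamma^{F}_{t})\ud t\right]\right|
\leq C\alpha^{2}\Vert F\Vert_{\infty}^{3}.
\end{equation*}
\end{theorem}

For continuous $X$ the function $\kappa_{t}$ is quadratic, and the theorem
reduces to \eqref{eq:mv}.

To prove the theorem, we modify the claim at second order so that the dual
problem can be solved exactly. Let $\Vert G\Vert\leq\delta\leq1/4$. Under
the measure with density $\mathcal E(M)_{T}$, the local cumulant function
of $X$ becomes
\begin{equation*}
\widetilde\kappa_{t}(u):=u^{\top}\gamma_{t}+\kappa_{t}(u)
+\int\psi_{t}(x)\Lambda(u^{\top}x)\nu_{t}(\mathrm dx).
\end{equation*}
Put $b_{t}:=-\inf_{u}\widetilde\kappa_{t}(u)$. The last integral has
modulus at most $\delta\kappa_{t}(u)$, so
\begin{equation}
(1+\delta)\kappa^{*}_{t}\left(\frac{-\gamma_{t}}{1+\delta}\right)
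\leq b_{t}\leq
(1-\delta)\kappa^{*}_{t}\left(\frac{-\gamma_{t}}{1-\delta}\right).
\label{eq:sandwich}
\end{equation}
Define
\begin{equation}
A:=M-\log\mathcal E(M)-\int b_{t}\ud t,\qquad\mathcal A(G):=A_{T}.
\label{eq:A}
\end{equation}
Here
$M-\log\mathcal E(M)=\frac12[M]^{c}+\sum(\Delta M-\log(1+\Delta M))$. By
\eqref{eq:sandwich} and Lemma \ref{lem:basic},
\begin{equation}
|\mathrm dA|\leq2\ud V,\qquad
\Vert\mathcal A(G)\Vert\leq C\Vert G\Vert^{2}.
\label{eq:Abound}
\end{equation}

\begin{proposition}
\label{prop:exact}
If $\Vert G\Vert$ is small, then $\Pi(G-\mathcal A(G))=\E[G]$.
\end{proposition}

The measures in the proof are Esscher martingale transforms, in the sense
of Kallsen and Shiryaev \cite{ks02}, applied after the change of measure
by $\mathcal E(M)$. See also Choulli and Stricker \cite{cs05}.

\begin{proof}
With $Y:=M-A$, we must show that $\Pi(Y_{T})=0$.

{\em Step 1: the local minimiser.} We have
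\begin{equation*}
\widetilde\kappa_{t}(u)\geq u^{\top}\gamma_{t}+\tfrac34\kappa_{t}(u)
\geq\tfrac14\kappa_{t}(u)-\tfrac12\kappa^{*}_{t}(-2\gamma_{t}).
\end{equation*}
By Lemma \ref{lem:basic}(ii), the last term is finite outside a
$\mathrm dt\otimes\Q^{0}$-null set. Along the subspace $\{\kappa_{t}=0\}$
the function $\widetilde\kappa_{t}$ is then affine and bounded below,
hence constant. On the orthogonal complement it is strictly convex and
coercive. It therefore has a unique minimiser $u_{t}$ of least norm. This
is predictable, being the limit of the unique minimisers of
$\widetilde\kappa_{t}(u)+|u|^{2}/n$. On the null set we put $u_{t}=0$ and
$b_{t}=0$.

{\em Step 2: a localised identity.} Choose stopping times $\tau_{n}$ with
$\Q^{0}(\tau_{n}<T)\leq1/n$ such that, with
$D_{n}:=\{|u|\leq n\}\cap[\![0,\tau_{n}]\!]$, the processes
\begin{equation*}
M^{n}:=\mathbf 1_{D_{n}}\cdot M,\qquad
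Y^{n}:=\mathbf 1_{D_{n}}\cdot Y,\qquad
U^{n}:=(\mathbf 1_{D_{n}}u)\cdot X
\end{equation*}
are bounded. It\^o's formula gives
\begin{equation*}
Z^{n}:=\exp(Y^{n}+U^{n})
=\mathcal E(M^{n})\exp\Big(U^{n}+\int\mathbf 1_{D_{n}}b\ud t\Big)
=\mathcal E(L^{n}),
\end{equation*}
where
\begin{equation*}
L^{n}=M^{n}+U^{n}+[M,U^{n}]
+\int\mathbf 1_{D_{n}}\big(\tfrac12u^{\top}\Sigma u+b\big)\ud t
+\sum(1+\Delta M)\Lambda(\Delta U^{n}).
\end{equation*}
On $D_{n}$ the drift rate of $L^{n}$ is $\widetilde\kappa(u)+b=0$, and
that of $[L^{n},X]$ is
\begin{equation*}
\gamma+\Sigma u+\int(1+\psi(x))(\e^{u^{\top}x}-1)x\,\nu_{t}(\mathrm dx)
=\nabla\widetilde\kappa(u)=0.
\end{equation*}
Thus $Z^{n}$ is a bounded positive martingale and $Z^{n}X$ is a local
martingale. Since its density is bounded, the measure
$\mathrm d\Q^{n}:=Z^{n}_{T}\ud\Q^{0}$ belongs to $\mathbf M_{f}$. Under
every $\Q\in\mathbf M_{f}$ the process $U^{n}$ is a bounded martingale, so
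\begin{equation}
\E^{\Q}[Y^{n}_{T}]-I(\Q|\Q^{0})=-I(\Q|\Q^{n})\leq0,
\label{eq:local}
\end{equation}
with equality for $\Q=\Q^{n}$.

{\em Step 3: the upper bound.} The variables
$W_{n}:=(\mathbf 1_{D_{n}^{c}}\cdot V)_{T}$ tend to zero in
$L^{1}(\Q^{0})$, so $Y^{n}_{T}\to Y_{T}$ in probability. By Lemma
\ref{lem:basic}(i), $\Vert Y^{n}_{T}\Vert\leq C\Vert G\Vert$, whence
$\E[\e^{2|Y^{n}_{T}|}]\leq2$. If $Z=\mathrm d\Q/\mathrm d\Q^{0}$ with
$\Q\in\mathbf M_{f}$, then the variables
$Z|Y^{n}_{T}|\leq Z\log^{+}Z+\e^{|Y^{n}_{T}|}$ are uniformly integrable.
Passing to the limit in \eqref{eq:local} gives $\Pi(Y_{T})\leq0$.

{\em Step 4: the lower bound.} As $[Z^{n},M-M^{n}]=0$, we have
$\E^{\Q^{n}}[M_{T}-M^{n}_{T}]=0$. Hence \eqref{eq:local} and
\eqref{eq:Abound} give
\begin{equation*}
\Pi(Y_{T})\geq\E^{\Q^{n}}[Y_{T}-Y^{n}_{T}]\geq-2\E^{\Q^{n}}[W_{n}].
\end{equation*}
It remains to show that $\E^{\Q^{n}}[W_{n}]\to0$. For a stopping time
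$\tau$, the conditional entropy of $\Q^{n}$ relative to $\Q^{0}$ is
$H_{\tau}=\E^{\Q^{n}}[Y^{n}_{T}-Y^{n}_{\tau}|\F_{\tau}]\geq0$. Put
\begin{equation*}
\xi:=2(Y^{n}_{T}-Y^{n}_{\tau})+V_{T}-V_{\tau}
\leq2|M^{n}_{T}-M^{n}_{\tau}|+5(V_{T}-V_{\tau}).
\end{equation*}
For small $\Vert G\Vert$, Property \ref{property:bmo} and the
Cauchy--Schwarz inequality give $\E[\e^{\xi}|\F_{\tau}]\leq2$. The
conditional form of \eqref{eq:entropy} then reads
\begin{equation*}
H_{\tau}+\E^{\Q^{n}}[V_{T}-V_{\tau}|\F_{\tau}]\leq\log2.
\end{equation*}
In particular $I(\Q^{n}|\Q^{0})\leq1$. Since $\Delta V\leq1/8$, Property
\ref{property:bmo}(ii) applied under $\Q^{n}$ also gives
$\E^{\Q^{n}}[V_{T}^{2}]\leq2$. As $W_{n}\leq V_{T}$, for every $k>0$ we
obtain
\begin{equation*}
\E^{\Q^{n}}[W_{n}]\leq\E^{\Q^{n}}[W_{n}\wedge k]+\frac2k
\leq\frac{3+\log\E[\e^{k(W_{n}\wedge k)}]}{k}.
\end{equation*}
Let $n\to\infty$ and then $k\to\infty$.
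\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Take $G=\alpha F$ and $\delta=\Vert G\Vert$. By Proposition
\ref{prop:exact}, Lemma \ref{lem:basic}(iii) and \eqref{eq:Abound},
\begin{equation*}
\Pi(G)=\E[G]+\E[\mathcal A(G)]+O(\delta^{3}).
\end{equation*}
We have
$|M_{T}-\log\mathcal E(M)_{T}-\frac12[M]_{T}|\leq C\delta[M]_{T}$ and
$\E[[M]_{T}]=\var[G]\leq\delta^{2}$. By \eqref{eq:sandwich},
$\E[\int_{0}^{T}b_{t}\ud t]$ lies between the two numbers
$(1\pm\delta)J(G/(1\pm\delta))$, and both equal $J(G)+O(\delta^{3})$ by
Lemma \ref{lem:basic}(iii). Thus
\begin{equation*}
\E[\mathcal A(G)]=\tfrac12\var[G]-J(G)+O(\delta^{3}),
\end{equation*}
and division by $\alpha$ completes the proof.
\end{proof}

\section{Indifference valuation in a L\'evy market}
\label{sec:levy}

From now on we add the following assumption. Constants may depend on
$\sigma$, $\nu$, $T$ and the exponents under discussion.

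\begin{assumption}
\label{ass:levy}
There is one stock. Under $\Q^{0}$, its return $X$ is a L\'evy process
relative to $\mathbb F$, with Gaussian coefficient $\sigma\geq0$ and
L\'evy measure $\nu\neq0$ compactly supported in $(-1,\infty)$. If
$\sigma=0$, then $\nu$ charges both half-lines.
\end{assumption}

The filtration may carry non-traded factors. If $X$ has the stated
properties under $\mathbb P$, then it has them under $\Q^{0}$, which is an
Esscher transform of $\mathbb P$ (see \cite{fm03}). This identification of
$\Q^{0}$ remains valid in a larger filtration, because the entropy
inequality makes $X$ a true martingale under every $\Q\in\mathbf M_{f}$.
The transform multiplies the L\'evy measure by a factor $\e^{u_{0}x}$, so
condition (c) below may then be checked under $\mathbb P$.

\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass:levy} hold, and let $\theta>1$. The following are
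equivalent.
\begin{itemize}
\item[(a)] There are $C,\alpha_{0}>0$ such that, for every claim with
$|F|\leq1$, some polynomial $P$ of degree less than $\theta$ satisfies
\begin{equation*}
|p(\alpha;F)-P(\alpha)|\leq C\alpha^{\theta},\qquad0<\alpha\leq\alpha_{0}.
\end{equation*}
\item[(b)] For every bounded continuous $f:(0,\infty)\to\R$ there is a
polynomial $P$ with $p(\alpha;f(S_{T}))=P(\alpha)+O(\alpha^{\theta})$ as
$\alpha\downarrow0$.
\item[(c)] $\sigma=0$, and $\nu(|x|>r)=O(r^{-1-1/\theta})$ as
$r\downarrow0$.
\end{itemize}
In particular, \eqref{eq:mv} holds for every bounded claim if and only if
$\sigma=0$ and $\nu(|x|>r)=O(r^{-3/2})$.
\end{theorem}

\begin{remark}[Heuristics]
Suppose that jumps of size about $r$ arrive at rate $r^{-\beta}$, with
$1<\beta<2$. A claim whose value changes by order one at each such jump
has $\gamma\approx r^{1-\beta}$. Boundedness allows this to last for a
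time of order $r^{\beta}$. The term of degree $n$ in the expansion of
$J(\alpha F)$ then has size $\alpha^{n}r^{\beta-n(\beta-1)}$. This stays
bounded as $r\downarrow0$ only if $n\leq\beta/(\beta-1)$. After division
by $\alpha$, the attainable order should be $\theta=1/(\beta-1)$.
\end{remark}

We prove the theorem after some preparation. Put
$v:=\sigma^{2}+\int x^{2}\nu(\mathrm dx)$. The function
$\kappa=\kappa_{t}$ is now deterministic and entire, and Assumption
\ref{ass:levy} gives $\inf_{\R}\kappa''>0$. Hence $\kappa^{*}$ is real
analytic on $\R$, with
\begin{equation}
\kappa^{*}(0)=(\kappa^{*})'(0)=0,\qquad(\kappa^{*})''(0)=1/v,\qquad
0<(\kappa^{*})''\leq C.
\label{eq:kstar}
\end{equation}
For real $q\geq2$, let $k_{q}(y)$ be $\kappa^{*}(-y)$ minus its Taylor
polynomial of degree $\lfloor q\rfloor$ at zero. Considering small and
large $y$ separately gives
\begin{equation}
|k_{q}'(y)|\leq C|y|^{q-1},\qquad|k_{q}(y)|\leq C|y|^{q},\qquad
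|k_{2}(y)|\leq C(y^{2}\wedge|y|^{3}).
\label{eq:kq}
\end{equation}
The Kunita--Watanabe decomposition gives
\begin{equation}
\varepsilon^{2}(F)=\var[F]
-\frac1v\E\left[\int_{0}^{T}(\gamma^{F}_{t})^{2}\ud t\right]\geq0.
\label{eq:kw}
\end{equation}
By Theorem \ref{thm:uniform}, the remainder
$R(\alpha;F):=p(\alpha;F)-\E[F]-\frac{\alpha}{2}\varepsilon^{2}(F)$ of a
bounded claim therefore satisfies
\begin{equation}
R(\alpha;F)=-\frac1\alpha
\E\left[\int_{0}^{T}k_{2}(\alpha\gamma^{F}_{t})\ud t\right]+O(\alpha^{2}).
\label{eq:R}
\end{equation}
Dominated convergence shows that $R(\alpha;F)=o(\alpha)$, in agreement
with \cite{kr11}.

\subsection{Expansions of higher order}

For $q>2$, let $(\mathrm T_{q})$ denote condition (c) with $\theta=q-1$.
Thus $\sigma=0$ and $\nu(|x|>r)\leq Cr^{-\beta}$ for all $r>0$, where
$\beta=q/(q-1)\in(1,2)$. We regard $(\mathrm T_{2})$ as always true.

\begin{lemma}
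\label{lem:gamma}
Under $(\mathrm T_{q})$, every $G\in\mathcal B$ satisfies
\begin{equation*}
|\gamma^{G}_{t}|^{j}\ud t\leq
C\Vert G\Vert^{j-2}\ud\langle M^{G}\rangle_{t},\qquad2\leq j\leq q.
\end{equation*}
In particular, the norm of $\gamma^{G}$ in
$L^{q}(\mathrm dt\otimes\Q^{0})$ is at most $C\Vert G\Vert$.
\end{lemma}

\begin{proof}
By homogeneity, assume $\Vert G\Vert=1$. The case $j=2$ is the
Kunita--Watanabe inequality, so it suffices to treat $j=q>2$. Then
$[M,X]=\sum\Delta M\Delta X$. For $|z|\leq1$ we have
$zy\leq z^{2}+(y^{2}\wedge|y|)$, and integrating the tail bound gives
$\int(u^{2}x^{2}\wedge|ux|)\nu(\mathrm dx)\leq C|u|^{\beta}$. Taking
compensators, as in Lemma \ref{lem:basic}(ii), we find
$(u\gamma_{t}-C|u|^{\beta})\ud t\leq\mathrm d\langle M\rangle_{t}$. The
supremum of the bracket over rational $u$ is a positive constant times
$|\gamma_{t}|^{q}$.
\end{proof}

The next result shows that $J$ accounts for all non-polynomial behaviour
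of the price, up to a full order beyond the one in Theorem
\ref{thm:main}. This extra order will be used to prove necessity.

\begin{proposition}
\label{prop:higher}
Let $q\geq2$ and assume $(\mathrm T_{q})$. For each claim with $|F|\leq1$
there is a polynomial $P_{F}$, of degree less than $q+1$ and with
$P_{F}(0)=0$, such that
\begin{equation*}
\Pi(\alpha F)=P_{F}(\alpha)
-\E\left[\int_{0}^{T}k_{q}(\alpha\gamma^{F}_{t})\ud t\right]
+O(\alpha^{q+1}),\qquad\alpha\downarrow0.
\end{equation*}
The coefficients of $P_{F}$ and the error bound are uniform in $F$.
\end{proposition}

\begin{proof}
We expand the map $\mathcal A$, and then invert
$G\mapsto G-\mathcal A(G)$ approximately.

{\em Step 1: the local problem.} For $y\in\R$ and $\phi\in L^{\infty}(\nu)$
of small norm, put
\begin{equation*}
B(y,\phi):=-\min_{u}\left[uy+\kappa(u)
+\int\phi(x)\Lambda(ux)\nu(\mathrm dx)\right].
\end{equation*}
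Then $b_{t}=B(\gamma_{t},\psi_{t})$ and $B(y,0)=\kappa^{*}(-y)$. Since
$\kappa''(0)>0$, the analytic implicit function theorem applies to the
first order condition. It shows that $B$ is analytic near the origin of
$\R\times L^{\infty}(\nu)$. There we can write
\begin{equation*}
B(y,\phi)=\sum_{i\geq2,\ l\geq0}y^{i}B_{il}(\phi),\qquad
|B_{il}(\phi)|\leq C^{i+l}\Vert\phi\Vert_{\infty}^{l},
\end{equation*}
with $B_{il}$ a homogeneous polynomial of degree $l$. It depends on $\phi$
only through the moments $\int x^{j}\phi\ud\nu$, $2\leq j\leq i$. Terms
with $i<2$ are absent because $0\leq B\leq Cy^{2}$, by \eqref{eq:sandwich}
and \eqref{eq:kstar}.

Let $\widehat B$ be the sum of the terms with $i\leq q$ and $i+l<q+1$. We
claim that, for small $\delta$, all $y\in\R$ and
$\Vert\phi\Vert_{\infty}\leq\delta$,
\begin{equation}
|B(y,\phi)-\widehat B(y,\phi)-k_{q}(y)|
\leq C\delta(|y|^{q}+\delta^{q-2}y^{2}).
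\label{eq:Bexp}
\end{equation}
For $y$ in a fixed small neighbourhood of zero, the difference consists of
the terms with $i\geq2$, $l\geq1$ and $i+l\geq q+1$. Their sum is at most
$C\delta y^{2}(|y|+\delta)^{q-2}$ in modulus. Outside that neighbourhood,
\eqref{eq:sandwich} and \eqref{eq:kstar} give
$|B(y,\phi)-\kappa^{*}(-y)|\leq C\delta y^{2}\leq C\delta|y|^{q}$. Each
term of $\widehat B$ with $l\geq1$ obeys the last bound too. This proves
\eqref{eq:Bexp}.

{\em Step 2: expansion of $\mathcal A$.} For $G\in\mathcal B$, define
\begin{align*}
\mathcal P(G)&:=\frac12[M]_{T}
+\sum_{3\leq j<q+1}\frac{(-1)^{j}}{j}\sum_{t\leq T}(\Delta M_{t})^{j}
-\int_{0}^{T}\widehat B(\gamma_{t},\psi_{t})\ud t,\\
\mathcal K(G)&:=\int_{0}^{T}k_{q}(\gamma_{t})\ud t.
\end{align*}
As $M$, $\gamma$ and $\psi$ are linear in $G$, the map $\mathcal P$ is a
finite sum of homogeneous polynomials of degrees $j\geq2$. By Lemma
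\ref{lem:gamma}, a term of degree $j$ is the terminal value of a process
with variation dominated by $C\Vert G\Vert^{j-2}\ud V^{G}$. By Lemma
\ref{lem:basic}(i), its norm is at most $C\Vert G\Vert^{j}$. Polarisation
shows that it comes from a bounded multilinear map into $\mathcal B$. The
same two lemmas, together with \eqref{eq:A}, \eqref{eq:kq} and
\eqref{eq:Bexp}, give for small $\Vert G\Vert$
\begin{equation}
\Vert\mathcal K(G)\Vert\leq C\Vert G\Vert^{q},\qquad
\Vert\mathcal A(G)-\mathcal P(G)+\mathcal K(G)\Vert
\leq C\Vert G\Vert^{q+1}.
\label{eq:Aexp}
\end{equation}

{\em Step 3: inversion.} Set $F_{1}:=F$. Recursively, let $F_{j}$ be the
coefficient of $\alpha^{j}$ in
$\mathcal P(\alpha F_{1}+\dots+\alpha^{j-1}F_{j-1})$, and put
$G_{\alpha}:=\sum_{1\leq j<q+1}\alpha^{j}F_{j}$. (In a Brownian filtration
this is the recursion of \cite{kp16}.) Then $\Vert F_{j}\Vert\leq C$, and
$G_{\alpha}-\mathcal P(G_{\alpha})=\alpha F+O(\alpha^{q+1})$ in
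$\mathcal B$. By \eqref{eq:Aexp},
\begin{equation*}
G_{\alpha}-\mathcal A(G_{\alpha})
=\alpha F+\mathcal K(G_{\alpha})+O(\alpha^{q+1}),\qquad
\Vert\mathcal K(G_{\alpha})\Vert\leq C\alpha^{q}.
\end{equation*}
Apply $\Pi$. Proposition \ref{prop:exact} and Lemma \ref{lem:basic}(iii)
give
\begin{equation*}
\E[G_{\alpha}]=\Pi(\alpha F)+\E[\mathcal K(G_{\alpha})]+O(\alpha^{q+1}).
\end{equation*}
Finally, by \eqref{eq:kq}, H\"older's inequality and Lemma
\ref{lem:gamma},
\begin{equation*}
\E\big[|\mathcal K(G_{\alpha})-\mathcal K(\alpha F)|\big]
\leq C\alpha^{q-1}\Vert G_{\alpha}-\alpha F\Vert\leq C\alpha^{q+1}.
\end{equation*}
The result follows, with $P_{F}(\alpha):=\E[G_{\alpha}]$.
\end{proof}

\subsection{Oscillating payoffs}

The log-price $\Xi:=\log(S/S_{0})$ is a L\'evy process with jumps
$\ell(\Delta X)$, where $\ell(x):=\log(1+x)$. Write
$\E[\e^{\mathrm i\lambda\Xi_{t}}]=\e^{-t\Psi(\lambda)}$, and define
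\begin{align*}
a(\lambda)&:=\operatorname{Re}\Psi(\lambda)
=\tfrac12\sigma^{2}\lambda^{2}
+\int(1-\cos\lambda\ell(x))\nu(\mathrm dx),\\
g(\lambda)&:=\mathrm i\sigma^{2}\lambda
+\int x(\e^{\mathrm i\lambda\ell(x)}-1)\nu(\mathrm dx).
\end{align*}
Since $|x-\ell(x)|\leq Cx^{2}$ on the support of $\nu$, the difference
$a'-\operatorname{Im}g$ is bounded. Thus
\begin{equation}
|a'(\lambda)|\leq|g(\lambda)|+C.
\label{eq:ag}
\end{equation}
The complex claim $\e^{\mathrm i\lambda\Xi_{T}}$ has conditional
expectation $\e^{\mathrm i\lambda\Xi_{t}-(T-t)\Psi(\lambda)}$. By It\^o's
formula, for this claim
\begin{equation}
\gamma_{t}=g(\lambda)\e^{\mathrm i\lambda\Xi_{t-}-(T-t)\Psi(\lambda)},
\qquad|\gamma_{t}|=|g(\lambda)|\e^{-(T-t)a(\lambda)}.
\label{eq:gammaexp}
\end{equation}

Let $E_{0}$ be the closure, in the supremum norm, of the real
trigonometric polynomials on $\R$ with arbitrary frequencies. For
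$0<\eta<1$, let $E_{\eta}$ be their closure in the Banach space of bounded
$\eta$-H\"older functions. For $\lambda\geq1$, the functions
$\cos\lambda z$ and $\sin\lambda z$ have norm at most $3\lambda^{\eta}$ in
$E_{\eta}$. The following lemma gives our lower bounds for classes of
payoffs.

\begin{lemma}
\label{lem:lower}
Let $0\leq\eta<1$. Let $\omega$ be a positive non-decreasing function with
$\omega(\alpha)\geq\alpha^{n}$ for some integer $n\geq1$ and all small
$\alpha$. Suppose that for each $f\in E_{\eta}$ there is a polynomial $P$
with
\begin{equation*}
J(\alpha f(\Xi_{T}))=P(\alpha)+O(\omega(\alpha)),\qquad\alpha\downarrow0.
\end{equation*}
Then there is a constant $C$ such that, whenever $\lambda\geq1$ and
$|g(\lambda)|\geq C\lambda^{\eta}$,
\begin{equation*}
\omega\left(\frac{C\lambda^{\eta}}{|g(\lambda)|}\right)
\geq\frac{1}{C(1+a(\lambda))}.
\end{equation*}
\end{lemma}

\begin{proof}
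{\em Step 1: the function $\chi(y):=\kappa^{*}(y)+\kappa^{*}(-y)$ is not a
polynomial.} Otherwise \eqref{eq:kstar} would force $\chi(y)=y^{2}/v$.
Differentiating at $y=\kappa'(u)$ would give
\begin{equation*}
\iota(u):=u-2\kappa'(u)/v=(\kappa')^{-1}(-\kappa'(u)),\qquad u\in\R.
\end{equation*}
The entire function $\iota$ would then satisfy $\iota(\iota(u))=u$ on
$\R$, and hence on $\mathbb C$. An injective entire function is affine, so
$\int x^{4}\nu(\mathrm dx)=\kappa''''(0)=0$. This contradicts $\nu\neq0$.

{\em Step 2: removal of the polynomial.} Let
$(\mathsf S\phi)(y):=\phi(2y)$ and
$\mathsf D:=\prod_{j=0}^{n-1}(\mathsf S-2^{j})$. This operator annihilates
$y^{j}$ for $j<n$, and multiplies every other monomial by a non-zero
number. By Step 1, the even analytic function $h:=\mathsf D\chi$ has a
non-zero Taylor series. After changing the sign of $\mathsf D$ if
necessary, we have
\begin{equation}
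h(y)\geq c|y|^{m},\qquad|y|\leq y_{0},
\label{eq:h}
\end{equation}
for some positive $c$, $m$ and $y_{0}$.

For $f\in E_{\eta}$, write $F=f(\Xi_{T})$ and $\gamma^{f}=\gamma^{F}$.
Applying $\mathsf D$ to $\alpha\mapsto J(\alpha F)+J(-\alpha F)$ produces
\begin{equation*}
H_{\alpha}(f):=\E\left[\int_{0}^{T}h(\alpha\gamma^{f}_{t})\ud t\right].
\end{equation*}
The polynomials in the hypothesis may be taken to have degree less than
$n$. Using the hypothesis for $f$ and $-f$, we obtain
$H_{\alpha}(f)=O(\omega(2^{n}\alpha))$.

{\em Step 3: uniformity on a ball.} Each $H_{\alpha}$ is continuous on
$E_{\eta}$, by \eqref{eq:kw} and the bound $|h'(y)|\leq C|y|$. The sets
\begin{equation*}
\{f\in E_{\eta}:|H_{\alpha}(f)|\leq N\omega(2^{n}\alpha)
\mbox{ for all $0<\alpha\leq1/N$}\},\qquad N=1,2,\dots,
\end{equation*}
are therefore closed, and they cover $E_{\eta}$. By Baire's theorem, one
of them contains a closed ball of radius $3\rho>0$ centred at a
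trigonometric polynomial $f_{0}$. By \eqref{eq:gammaexp},
$\gamma^{f_{0}}$ is bounded.

{\em Step 4: the test payoffs.} For $\lambda\geq1$, this ball contains the
four functions
\begin{equation*}
f_{0}(z)\pm\rho\lambda^{-\eta}\cos\lambda z,\qquad
f_{0}(z)\pm\rho\lambda^{-\eta}\sin\lambda z.
\end{equation*}
Take $\alpha:=y_{0}\lambda^{\eta}/(2\rho|g(\lambda)|)$. If
$|g(\lambda)|/\lambda^{\eta}$ is large enough, then $\alpha\leq1/N$ and
$\alpha|\gamma^{f_{0}}|\leq y_{0}/2$. By \eqref{eq:gammaexp}, the four
processes $\alpha\gamma^{f}$ are
\begin{equation*}
\alpha\gamma^{f_{0}}\pm\operatorname{Re}\zeta,\qquad
\alpha\gamma^{f_{0}}\pm\operatorname{Im}\zeta,\qquad\mbox{where }
|\zeta_{t}|=\tfrac12y_{0}\e^{-(T-t)a(\lambda)}.
\end{equation*}
All four lie in $[-y_{0},y_{0}]$, and at every point at least one has
modulus $|\zeta_{t}|/2$ or more. Summing $H_{\alpha}$ over the four
functions and using \eqref{eq:h}, we get
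\begin{equation*}
4N\omega(2^{n}\alpha)\geq c\left(\frac{y_{0}}{4}\right)^{m}
\int_{0}^{T}\e^{-msa(\lambda)}\ud s\geq\frac{c'}{1+a(\lambda)}.
\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $q:=\theta+1$, and assume (c). By \eqref{eq:kq} and Lemma
\ref{lem:gamma}, the expectation in Proposition \ref{prop:higher} is
$O(\alpha^{q})$, uniformly in $|F|\leq1$. Divide by $\alpha$ and absorb
the terms of degree at least $\theta$ into the error. This gives (a), and
(a) clearly implies (b).

Now assume (b). We show that $(\mathrm T_{q_{1}})$, with $2\leq q_{1}<q$,
implies $(\mathrm T_{q_{2}})$, where $q_{2}:=\min(q,q_{1}+1)$. Starting
from $(\mathrm T_{2})$, this gives (c) in finitely many steps.

Under $(\mathrm T_{q_{1}})$, Lemma \ref{lem:gamma} shows that
$J(\alpha F)$ and $\E[\int_{0}^{T}k_{q_{1}}(\alpha\gamma^{F}_{t})\ud t]$
differ by a polynomial. By Proposition \ref{prop:higher} and (b), the
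hypothesis of Lemma \ref{lem:lower} therefore holds with $\eta=0$ and
$\omega(\alpha)=\alpha^{q_{2}}$. The lemma and \eqref{eq:ag} give
\begin{equation*}
|a'(\lambda)|\leq|g(\lambda)|+C\leq C'(1+a(\lambda))^{1/q_{2}},
\qquad\lambda\geq1.
\end{equation*}
So $(1+a)^{1-1/q_{2}}$ has a bounded derivative on $[1,\infty)$. It
follows that $a(\lambda)=O(\lambda^{\beta})$ as $\lambda\to\infty$, with
$\beta=q_{2}/(q_{2}-1)<2$. This forces $\sigma=0$. Moreover, as
$r\downarrow0$,
\begin{equation*}
\nu(|\ell(x)|>2r)
\leq2\int\left(1-\frac{\sin(\ell(x)/r)}{\ell(x)/r}\right)\nu(\mathrm dx)
=2r\int_{0}^{1/r}a(\lambda)\ud\lambda=O(r^{-\beta}).
\end{equation*}
As $|\ell(x)|$ and $|x|$ are comparable on the support of $\nu$, this is
$(\mathrm T_{q_{2}})$.

For the last assertion take $\theta=2$. Since $R(\alpha;F)=o(\alpha)$, the
polynomial in (a) must be $\E[F]+\frac{\alpha}{2}\varepsilon^{2}(F)$.
\end{proof}

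\section{Applications}
\label{sec:applications}

We first apply Theorem \ref{thm:main} to a standard class of pure jump
models. We then turn to jump-diffusions, where the validity of
\eqref{eq:mv} depends on the payoff.

\begin{example}[Stable-like small jumps]
Let Assumption \ref{ass:levy} hold with $\sigma=0$, and let $\nu$ have a
density comparable to $|x|^{-1-\beta}$ near zero, where $0\leq\beta<2$.
This covers tempered stable models whose large jumps have been truncated.
If $\beta\leq1$, the price of every bounded claim has an expansion to all
orders. If $\beta>1$, the best order of error valid for all bounded claims
is exactly
\begin{equation*}
\theta=\frac{1}{\beta-1}.
\end{equation*}
Thus \eqref{eq:mv} holds for all bounded claims precisely when
$\beta\leq3/2$. It can always be continued by a quadratic term, with error
$O(\alpha^{3})$, precisely when $\beta\leq4/3$.
\end{example}

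\subsection{H\"older payoffs in jump-diffusion models}

Assumption 2.1(ii) of \cite{mon13} is a Lipschitz-type condition in the
supremum norm on paths. The next result identifies how much regularity of
this kind is needed in the presence of jumps.

\begin{theorem}
\label{thm:holder}
Let Assumption \ref{ass:levy} hold with $\sigma>0$.
\begin{itemize}
\item[(i)] Let $F=\Phi(\Xi)$, where $\Phi$ is a bounded Borel functional
on Skorokhod space which is $\eta$-H\"older in the supremum norm. Then
\begin{equation*}
R(\alpha;F)=\begin{cases}
O(\alpha^{2}),&1/3<\eta\leq1,\\
O(\alpha^{2}\log(1/\alpha)),&\eta=1/3,\\
O(\alpha^{(1+\eta)/(1-\eta)}),&0<\eta<1/3.
\end{cases}
\end{equation*}
\item[(ii)] Let $0\leq\eta<1/3$, and let $\varrho$ be a positive function
with $\varrho(\alpha)=o(\alpha^{(1+\eta)/(1-\eta)})$. Then there is a
bounded continuous $f$, which is $\eta$-H\"older if $\eta>0$, such that
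\begin{equation*}
\limsup_{\alpha\downarrow0}
\frac{|R(\alpha;f(\Xi_{T}))|}{\varrho(\alpha)}=\infty.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
A bounded Lipschitz functional is H\"older of every smaller order, so we
may assume $\eta<1$. Put $q:=2/(1-\eta)$, so that
$q-1=(1+\eta)/(1-\eta)$.

(i) Here constants may also depend on $\Phi$. For $L>0$, let
\begin{equation*}
\Phi_{L}(w):=\inf_{w'}[\Phi(w')+L\Vert w-w'\Vert_{\infty}],\qquad
F_{L}:=\Phi_{L}(\Xi).
\end{equation*}
The functional $\Phi_{L}$ is bounded and $L$-Lipschitz, and
$0\leq\Phi-\Phi_{L}\leq CL^{-\eta/(1-\eta)}$. It is universally
measurable, since its strict sublevel sets are projections of Borel sets.

Fix $s<t$, and let $\Xi'$ be the path $\Xi$ with its increments on $(s,t]$
set to zero. The centred variable $X_{t}-X_{s}$ is independent of
$\F_{s}\vee\sigma(\Xi')$. Hence
\begin{equation*}
\left|\E\left[\left.\int_{s}^{t}\gamma^{F_{L}}_{u}\ud u
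\right|\F_{s}\right]\right|
=\big|\E[(\Phi_{L}(\Xi)-\Phi_{L}(\Xi'))(X_{t}-X_{s})|\F_{s}]\big|
\leq C_{1}L(t-s),
\end{equation*}
by the Cauchy--Schwarz and Doob inequalities. Simple predictable processes
are dense among the square-integrable ones, so
$|\gamma^{F_{L}}|\leq C_{1}L$ almost everywhere. Given $y>0$, choose
$L=y/(2C_{1})$ and apply \eqref{eq:kw} to $F-F_{L}$. This gives
\begin{equation*}
(\mathrm dt\otimes\Q^{0})(|\gamma^{F}|>y)
\leq4vy^{-2}\Vert F-F_{L}\Vert_{\infty}^{2}\leq Cy^{-q}.
\end{equation*}
By \eqref{eq:R} and \eqref{eq:kq},
\begin{equation*}
|R(\alpha;F)|\leq C\alpha^{2}\left(1+\int_{1}^{1/\alpha}y^{2-q}\ud y\right)
+C\alpha\int_{1/\alpha}^{\infty}y^{1-q}\ud y.
\end{equation*}
The three cases correspond to $q>3$, $q=3$ and $2<q<3$.

(ii) Since $q<3$, we may enlarge $\varrho$ so that it is non-decreasing
and at least $\alpha^{2}$, while still $o(\alpha^{q-1})$. Suppose that
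$R(\alpha;f(\Xi_{T}))=O(\varrho(\alpha))$ for every $f\in E_{\eta}$. By
Theorem \ref{thm:uniform}, Lemma \ref{lem:lower} applies with
$\omega(\alpha)=\alpha\varrho(\alpha)$. As $\lambda\to\infty$, dominated
convergence gives $a(\lambda)\sim\sigma^{2}\lambda^{2}/2$ and
$|g(\lambda)|\sim\sigma^{2}\lambda$. Hence
$\omega(C\lambda^{\eta-1})\geq c\lambda^{-2}=c(\lambda^{\eta-1})^{q}$ for
large $\lambda$. This contradicts $\omega(\alpha)=o(\alpha^{q})$.
\end{proof}

\subsection{Digital options}

The counterexamples so far come from a category argument. We finish with
an explicit one.

\begin{theorem}
\label{thm:digital}
Let Assumption \ref{ass:levy} hold with $\sigma>0$, and let
$F=\mathbf 1_{\{S_{T}>K\}}$ with $K>0$. Put
$m_{3}:=\int x^{3}\nu(\mathrm dx)$ and $z_{0}:=\log(K/S_{0})$, and let
$\varphi_{t}$ be the $\Q^{0}$-density of $\Xi_{t}$. Then, as
$\alpha\downarrow0$,
\begin{equation*}
p(\alpha;F)=\E[F]+\frac{\alpha}{2}\varepsilon^{2}(F)
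-\left(\frac{m_{3}\sigma^{4}\varphi_{T}(z_{0})}{6\sqrt3\,\pi v^{3}}
+o(1)\right)\alpha^{2}\log\frac1\alpha.
\end{equation*}
In particular, \eqref{eq:mv} fails whenever $m_{3}\neq0$.
\end{theorem}

\begin{proof}
The density $\varphi_{s}(z)$ is a Gaussian convolution. It is positive,
jointly smooth for $s>0$, and bounded by $Cs^{-1/2}$. We have
$\E[F|\F_{t}]=\int_{z_{0}-\Xi_{t}}^{\infty}\varphi_{T-t}(z)\ud z$, so
It\^o's formula gives $\gamma_{t}=\Gamma_{T-t}(z_{0}-\Xi_{t-})$, where
\begin{equation*}
\Gamma_{s}(z)=\sigma^{2}\varphi_{s}(z)
+\int x\int_{0}^{\ell(x)}\varphi_{s}(z-w)\ud w\,\nu(\mathrm dx)
=\sigma^{2}\varphi_{s}(z)+(\varphi_{s}*j)(z).
\end{equation*}
Here $j\geq0$ is a fixed function with
$\Vert j\Vert_{1}=\int x\ell(x)\nu(\mathrm dx)<\infty$. Thus
$\Vert\Gamma_{s}\Vert_{1}\leq C$ and
$\Vert\Gamma_{s}\Vert_{\infty}\leq Cs^{-1/2}$. Since $\varphi_{T-s}$ is
uniformly bounded for $s\leq T/2$, and $\Gamma_{s}$ is uniformly bounded
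for $s\geq T/2$,
\begin{equation}
\E[\gamma_{T-s}^{n}]\leq Cs^{(1-n)/2},\qquad0<s<T,\quad n=2,3,4.
\label{eq:moments}
\end{equation}

Let $\mathsf n$ be the centred normal density with variance $\sigma^{2}$.
We claim that $\sqrt s\,\Gamma_{s}(\sqrt s\,\cdot)\to\sigma^{2}\mathsf n$
in $L^{3}(\R)$ as $s\downarrow0$. The non-Gaussian part of
$\Xi_{s}/\sqrt s$ tends to zero in probability, because the corresponding
part of $\Psi(\lambda)$ is $o(\lambda^{2})$. So
$\sqrt s\,\varphi_{s}(\sqrt s\,\cdot)$, an average of translates of
$\mathsf n$, converges to $\mathsf n$ in $L^{3}$. The rescaled convolution
term has $L^{1}$-norm $\Vert j\Vert_{1}$. For every $N$ its supremum is at
most $N\sqrt s+C\Vert(j-N)^{+}\Vert_{1}$, so it tends to zero in $L^{3}$.
This proves the claim, and therefore
\begin{equation}
s\,\E[\gamma_{T-s}^{3}]
=\int\big(\sqrt s\,\Gamma_{s}(\sqrt sz)\big)^{3}
\varphi_{T-s}(z_{0}-\sqrt sz)\ud z
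\longrightarrow\frac{\sigma^{4}\varphi_{T}(z_{0})}{2\sqrt3\,\pi}.
\label{eq:third}
\end{equation}

Since $(\kappa^{*})'''(0)=-m_{3}/v^{3}$, we have
$|k_{2}(y)-m_{3}y^{3}/(6v^{3})|\leq Cy^{4}$ on $\R$. Use this for
$s\geq\alpha^{2}$, and $|k_{2}(y)|\leq Cy^{2}$ for $s<\alpha^{2}$. By
\eqref{eq:moments},
\begin{equation*}
\E\left[\int_{0}^{T}k_{2}(\alpha\gamma_{t})\ud t\right]
=\frac{m_{3}\alpha^{3}}{6v^{3}}
\int_{\alpha^{2}}^{T}\E[\gamma_{T-s}^{3}]\ud s+O(\alpha^{3}).
\end{equation*}
The last integral is asymptotic to $2\log(1/\alpha)$ times the limit in
\eqref{eq:third}. The result now follows from \eqref{eq:R}.
\end{proof}

\section{Conclusions}

In the L\'evy markets of Assumption \ref{ass:levy}, the Gaussian
coefficient and the small jumps determine exactly how far the indifference
prices of all bounded claims can be expanded in the risk aversion. The
Brownian formula \eqref{eq:mv} holds for all such claims only in pure jump
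models with $\nu(|x|>r)=O(r^{-3/2})$. Retaining the Cram\'er transform
restores second order accuracy under Assumption \ref{ass:ito} alone. We
have not classified pure jump models with one-sided jumps, for which the
upper bound in \eqref{eq:kstar} fails, nor models with unbounded jumps. We
also make no claim that the logarithm in Theorem \ref{thm:holder}(i) is
necessary at $\eta=1/3$.

{\small
\begin{thebibliography}{99}

\bibitem{bech06} D.~Becherer, {\em Bounded solutions to backward SDE's
with jumps for utility optimization and indifference hedging}, Ann. Appl.
Probab., 16 (2006), pp.~2027--2054.

\bibitem{bt11} M.~Brod\'en and P.~Tankov, {\em Tracking errors from
discrete hedging in exponential L\'evy models}, arXiv:1003.0709.

\bibitem{cs05} T.~Choulli and C.~Stricker, {\em Minimal entropy-Hellinger
martingale measure in incomplete markets}, Math. Finance, 15 (2005),
pp.~465--490.

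\bibitem{davis06} M.~H.~A. Davis, {\em Optimal hedging with basis risk},
in From Stochastic Calculus to Mathematical Finance, Springer, Berlin,
2006, pp.~169--187.

\bibitem{6auth} F.~Delbaen, P.~Grandits, T.~Rheinl\"ander, D.~Samperi,
M.~Schweizer and C.~Stricker, {\em Exponential hedging and entropic
penalties}, Math. Finance, 12 (2002), pp.~99--123.

\bibitem{dm82} C.~Dellacherie and P.-A. Meyer, {\em Probabilities and
Potential B}, North-Holland, Amsterdam, 1982.

\bibitem{fm03} T.~Fujiwara and Y.~Miyahara, {\em The minimal entropy
martingale measures for geometric L\'evy processes}, Finance Stoch., 7
(2003), pp.~509--531.

\bibitem{js03} J.~Jacod and A.~N. Shiryaev, {\em Limit Theorems for
Stochastic Processes}, second ed., Springer, Berlin, 2003.

\bibitem{kr11} J.~Kallsen and T.~Rheinl\"ander, {\em Asymptotic
utility-based pricing and hedging for exponential utility}, Statist.
Decisions, 28 (2011), pp.~17--36.

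\bibitem{ks02} J.~Kallsen and A.~N. Shiryaev, {\em The cumulant process
and Esscher's change of measure}, Finance Stoch., 6 (2002), pp.~397--428.

\bibitem{kp16} D.~Kramkov and S.~Pulido, {\em Stability and analytic
expansions of local solutions of systems of quadratic BSDEs with
applications to a price impact model}, arXiv:1410.6144.

\bibitem{ms05} M.~Mania and M.~Schweizer, {\em Dynamic exponential utility
indifference valuation}, Ann. Appl. Probab., 15 (2005), pp.~2113--2143.

\bibitem{mt15} C.~M\'enass\'e and P.~Tankov, {\em Asymptotic indifference
pricing in exponential L\'evy models}, arXiv:1502.03359.

\bibitem{mon13} M.~Monoyios, {\em Malliavin calculus method for asymptotic
expansion of dual control problems}, SIAM J. Financial Math., 4 (2013);
arXiv:1209.6497.

\end{thebibliography}
}

\end{document}
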